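\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\Log}{\mathcal{L}}
\newcommand{\KbiG}{\mathbf{K}\mathsf{biG}}
\newcommand{\KGsq}{\mathbf{K}\mathsf{G}^2}
\newcommand{\KGpm}{\mathbf{K}\mathsf{G}^{2\pm}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\ue}{\mathfrak{ue}\,}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\main}{\mathsf{main}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Lindstr\"om theorem for modal logic\\via the Goldblatt--Thomason property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Lindstr\"om theorem via the Goldblatt--Thomason property}
\institute{}
\maketitle

\begin{abstract}
Say that a modal logic has the Goldblatt--Thomason property if every elementary class of crisp frames that it defines is definable in basic classical modal logic. We consider bisimulation-invariant logics with values in a complete lattice whose formulas have finite vocabularies and which are closed under conjunction, diamonds, a two-valued equality test, and relativisation. We prove that such a logic has the property in all signatures iff it has finitely many truth values and all its formulas have finite modal depth. Thus, up to expressive equivalence, basic modal logic is the only two-valued logic of this kind with the property. Compactness is not assumed.

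For logics with the countable model property, the equivalence holds in each non-empty finite signature separately. We also construct a first-order sentence in one binary relation whose class of models is defined by a $\PDL$ formula with one star, and by a formula of bi-G\"odel modal logic, but by no set of basic modal formulas.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A modal formula describes a frame by being valid on it. The Goldblatt--Thomason theorem~\cite{GT} tells us which first-order properties can be described in this way: an elementary class of frames is definable in basic modal logic iff it is closed under generated subframes, disjoint unions, and bounded morphic images, and reflects ultrafilter extensions.

Stronger modal languages define more classes. B\'ilkov\'a, Frittella, and Kozhemiachenko~\cite{BFKcrisp,BFK} show that G\"odel modal logics define the finitely branching frames. Propositional dynamic logic ($\PDL$) defines the frames in which a dead end is reachable from every state. Neither class is elementary, however. One might therefore expect the additional strength to show only in properties that are not first-order, so that the theorem would remain true word for word. We prove that, under natural closure assumptions, this happens only for logics that are already finitely valued variants of basic modal logic.

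\vspace{.5em}
\textbf{Many-valued modal logics}
Teheux~\cite{Teheux} proved a Goldblatt--Thomason theorem for finitely valued \L{}ukasiewicz modal logics. Extending work of Thomason~\cite{Thomason78}, Badia, Caicedo, and Noguera~\cite{BCN} showed that the modal logic of a finite lattice with arbitrary additional connectives defines only classically definable classes of crisp frames. Their translation needs a finite set of values. It does not apply to the bi-G\"odel modal logic $\KbiG$ or to its paraconsistent expansions $\KGsq$ and $\KGpm$, whose correspondence theory is studied in~\cite{BFKcrisp,BFK}.

\vspace{.5em}
\textbf{Fixed-point logics}
Another way to strengthen modal logic is to keep two values and let formulas look arbitrarily far into the model. Frame correspondence for fixed-point languages is developed in~\cite{vB06,vBBH}. Fern\'andez-Duque and Gougeon~\cite{FDG} found classes of topological spaces that are definable in the $\mu$-calculus but not in basic modal logic. We know of no earlier \emph{elementary} class of frames that separates $\PDL$ or the $\mu$-calculus from basic modal logic.

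\vspace{.5em}
\textbf{Lindstr\"om theorems}
Following Lindstr\"om~\cite{Lindstrom}, one can characterise a logic as the strongest one with certain properties. De Rijke~\cite{deRijke} characterised basic modal logic by bisimulation invariance and finite depth. Van Benthem~\cite{vB07} replaced finite depth by compactness and closure under relativisation. A finitely valued Lindstr\"om theorem is given in~\cite{BO}.

We show that the Goldblatt--Thomason theorem can take the place of compactness. Our logics take values in a complete lattice and may contain arbitrary bisimulation-invariant operators. Each formula has a finite vocabulary, and we require closure under conjunction, diamonds, a two-valued equality test, and relativisation. For such a logic, the Goldblatt--Thomason theorem holds in all signatures iff the lattice is finite and every formula has finite depth (Theorem~\ref{thm:main}). The `if' direction is essentially known from~\cite{deRijke,BCN}. Our contribution is the converse. If every satisfiable formula has a countable model, the equivalence holds in each non-empty finite signature separately (Theorem~\ref{thm:finite}).

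\vspace{.5em}
\textbf{Graph colourings}
The difficulty lies in making the new class elementary, since the defining formulas must then also fail on all elementary extensions of a frame outside it. We use the known fact that a graph with no finite colouring acquires a loop in its ultrafilter extension (cf.~\cite{Hughes,HV} for colourings in modal logic). We build frames that carry a family of graphs, each attached to a chain of states. A graph with a finite chain cannot have a loop, although its chromatic number can be large. A loop-free graph with an infinite chain is $3$-colourable. Hence, a logic can certify the absence of loops as soon as it has infinitely many colours or can certify that a chain is finite. We show that \emph{any} formula without finite depth can be made to do the latter.

\vspace{.5em}
\textbf{Plan of the paper}
Section~\ref{sec:language} defines the logics and proves the easy direction. Section~\ref{sec:towers} contains the combinatorial construction. In Section~\ref{sec:definability}, we prove the characterisation. In Section~\ref{sec:finite}, we remove the auxiliary relations and obtain the example for $\PDL$ and the G\"odel logics. Section~\ref{sec:conclusion} lists open questions.

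\section{Language and semantics}\label{sec:language}
We fix a complete lattice $A$ with bottom $0$ and top $1\neq0$, and a countably infinite set $\Prop$ of variables. All frames in this paper are crisp. We refer to~\cite{BdRV} for the standard notions of modal logic.

\begin{definition}
A \emph{signature} $\tau$ is a set, of any size, of binary relation symbols. A \emph{$\tau$-frame} is a non-empty set $W$ with a relation $R\subseteq W\times W$ for each $R\in\tau$. We put $R(w)=\{w':wRw'\}$. A \emph{model} $\mathfrak{M}$ is a frame with a valuation $v:\Prop\times W\to A$, and $\mathfrak{M}|X$ is its submodel on $X\subseteq W$.

For $P\subseteq\Prop$, a \emph{$(\tau,P)$-bisimulation} between two models is a relation that satisfies the forth and back conditions for each $R\in\tau$ and links only states that give the same values to the variables in $P$.
\end{definition}

\begin{definition}[Abstract modal logic]\label{def:logic}
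An \emph{abstract modal logic} $\Log$ over $A$ has a set of formulas $\Log[\tau,P]$ for each finite signature $\tau$ and finite $P\subseteq\Prop$. These sets increase with $\tau$ and $P$. Every $\phi\in\Log[\tau,P]$ has a value $v(\phi,w)\in A$ at each state of each model whose signature includes $\tau$. We require the following.
\begin{description}
\item[(L1)] Every $\phi\in\Log[\tau,P]$ has the same value at $(\tau,P)$-bisimilar states.
\item[(L2)] $\Log[\tau,P]$ contains the variables in $P$ and the constant $\zero$. It is closed under lattice conjunction $\wedge$, under $\doteq$, and under $\dia{R}$ for $R\in\tau$, where
\[
v(\phi\doteq\psi,w)=\begin{cases}1&\text{if }v(\phi,w)=v(\psi,w)\\0&\text{otherwise}\end{cases}
\qquad
v(\dia{R}\phi,w)=\bigvee_{wRw'}v(\phi,w').
\]
\item[(L3)] For $\phi\in\Log[\tau,P]$ and $q\notin P$, there is a \emph{relativisation} $\phi^q\in\Log[\tau,P\cup\{q\}]$: if $Q=\{w:v(q,w)=1\}$, then the value of $\phi^q$ at each $w\in Q$ is the value of $\phi$ at $w$ in $\mathfrak{M}|Q$.
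\end{description}
A \emph{$\tau$-formula} is a member of $\Log[\tau_0,P]$ for some finite $\tau_0\subseteq\tau$ and some $P$. It is \emph{valid} on a frame if it has value $1$ at all states under all valuations. A class of $\tau$-frames is \emph{$\Log$-definable} if it consists of the frames validating some set of $\tau$-formulas.
\end{definition}

\begin{example}\label{ex:logics}
For $A=\{0,1\}$, (L2) is closure under Boolean connectives and diamonds. Examples are basic modal logic, $\PDL$ with tests, the $\mu$-calculus, and modal logic with countable conjunctions over finite vocabularies.

Crisp $\KbiG$, with one pair of modalities for each relation symbol, is an example over $[0,1]$. Here $\phi\doteq\psi$ is $\triangle(\phi\leftrightarrow\psi)$. Likewise, $\KGsq$ is an example over $[0,1]\times[0,1]^{\mathrm{op}}$, using the connective $\triangle^\neg$ of~\cite[\S2.4]{BFKcrisp}, which sends $(1,0)$ to $(1,0)$ and all other values to $(0,1)$. In all these cases, $\phi^q$ is obtained by guarding each modal step with $q\doteq\one$.
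\end{example}

We put $\one=(\zero\doteq\zero)$ and ${\sim}\phi=(\phi\doteq\zero)$. On formulas that take only the values $0$ and $1$, we define $\vee$, $\to$, $\leftrightarrow$, and $[R]$ from $\sim$, $\wedge$, and $\dia{R}$ as usual. By a \emph{classical formula} we mean a formula of basic two-valued modal logic. We read it in $\Log$ by replacing each variable $p$ with $p\doteq\one$. This does not change the frames on which it is valid, so every classically definable class is $\Log$-definable.

\begin{definition}
A class of frames is \emph{elementary} if it is the class of models of a set of first-order sentences. $\Log$ has the \emph{Goldblatt--Thomason property in $\tau$} if every elementary $\Log$-definable class of $\tau$-frames is classically definable.
\end{definition}

By (L1), $\Log$-definable classes are closed under generated subframes, disjoint unions, and bounded morphic images. In view of~\cite{GT}, the property therefore says exactly that the Goldblatt--Thomason theorem holds verbatim for $\Log$.

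We write $\ue\mathfrak{F}$ for the ultrafilter extension of $\mathfrak{F}$. The next facts are standard (see~\cite{vB79} and~\cite[\S3.3]{BdRV}), and their proofs do not depend on the size of the signature.

\begin{lemma}\label{lem:ue}
Let $\mathfrak{F}$ be a frame with domain $W$.
\begin{enumerate}
\item Every classical formula valid on $\ue\mathfrak{F}$ is valid on $\mathfrak{F}$.
\item Expand $\mathfrak{F}$ by a predicate for each $X\subseteq W$, and let $\mathfrak{F}^*$ be an $\omega$-saturated elementary extension of the result. Then $\pi(w)=\{X:w\in X^*\}$ is a bounded morphism from $\mathfrak{F}^*$ onto $\ue\mathfrak{F}$.
\end{enumerate}
In particular, a class that is both elementary and classically definable is closed under ultrafilter extensions.
\end{lemma}

\begin{definition}\label{def:depth}
A formula $\phi\in\Log[\tau,P]$ \emph{has depth $k$} if it has the same value at $w$ in $\mathfrak{M}$ and in $\mathfrak{M}|X$ whenever $X$ contains all states reachable from $w$ in at most $k$ steps along relations in $\tau$. It has \emph{finite depth} if it has depth $k$ for some $k$.
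\end{definition}

The following lemma combines the arguments of~\cite{deRijke} and~\cite{Thomason78,BCN}.

\begin{lemma}\label{lem:easy}
Let $A$ be finite and let $\phi\in\Log[\tau,P]$ have finite depth. For each $\alpha\in A$, the condition `$\phi$ has value $\alpha$' is expressed by a classical formula in the atoms `$p$ has value $\alpha'$' ($p\in P$, $\alpha'\in A$). Moreover, $\phi$ is valid on the same frames as some classical formula.
\end{lemma}
\begin{proof}
Let $\phi$ have depth $k$. By (L1) and Definition~\ref{def:depth}, its value at $w$ equals its value at the root of the unravelling from $w$ cut off after $k$ steps. There are finitely many atoms and relations. Hence, two states that satisfy the same classical formulas of modal depth at most $k$ are $k$-bisimilar. Their cut-off unravellings are then bisimilar, so they give $\phi$ the same value. Since there are only finitely many such classical formulas up to equivalence, the first claim follows.

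For the second, fix a surjection $\{0,1\}^m\to A$ and represent each $p\in P$ by $m$ classical variables. In the formula for `$\phi$ has value $1$', replace each atom with the corresponding Boolean combination of these variables.\qed
\end{proof}

\section{Towers of graphs}\label{sec:towers}
In this section, we construct the frames on which all our counterexamples are built. The construction does not depend on $\Log$. We use the signature
\[\sigma=\{a,n,l,u,s,t,r,h,b_1,b_2\}.\]

The relations $s$ and $t$ will be total functions, and we read each state $e$ as an edge from $s(e)$ to $t(e)$. Thus, every set of states is a graph. We call $e$ a \emph{loop} if $s(e)=t(e)$. A map $c$ defined on all states is a \emph{colouring of $E$} if $c(s(e))\neq c(t(e))$ for all $e\in E$. It is \emph{finite} if its range is finite. A \emph{join} of $e$ and $e'$ is a state $f$ with $s(f)=e$ and $t(f)=e'$. The joins of consecutive edges of a graph form its line graph.

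Each state $y$ carries a lower graph $l(y)$ and an upper graph $u(y)$. Informally, an $n$-step applies the line graph operation to the upper graph and undoes it on the lower graph. We call $x$ a \emph{root} if $a(x)\neq\varnothing$, and we call the members of $a(x)$ \emph{initial}. Finally, we put $\beta(w)=\{i:b_i(w)\neq\varnothing\}$, so that $\beta$ takes at most four values.

\begin{definition}[Towers]\label{def:tower}
A \emph{tower} is a frame whose signature includes $\sigma$ and which satisfies the following conditions. Each is followed by classical formulas that define it, given the preceding ones.
\begin{description}
\item[(T1)] $s$, $t$, and $h$ are total functions, and $s$ commutes with $t$:
\[\dia{S}p\leftrightarrow[S]p\quad(S\in\{s,t,h\}),\qquad\dia{s}\dia{t}p\to\dia{t}\dia{s}p.\]
\item[(T2)] $e\in r(s(e))$ for all $e$:
\[p\to[s]\dia{r}p.\]
\item[(T3)] If $y'\in n(y)$ and $e\in l(y)$, then $s(e)\in l(y')$:
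\[\dia{l}\dia{s}p\to[n]\dia{l}p.\]
\item[(T4)] If $y'\in n(y)$, $e\in l(y')$, and $e'\in r(t(e))$, then $l(y)$ contains a join of $e$ and $e'$:
\[\dia{n}\dia{l}(p\wedge\dia{t}\dia{r}q)\to\dia{l}(\dia{s}p\wedge\dia{t}q).\]
\item[(T5)] If $y'\in n(y)$, $e\in u(y)$, and $e'\in r(t(e))$, then $u(y')$ contains a join of $e$ and $e'$:
\[\dia{u}(p\wedge\dia{t}\dia{r}q)\to[n]\dia{u}(\dia{s}p\wedge\dia{t}q).\]
\item[(T6)] If $n(y)=\varnothing$, then $\beta$ is a colouring of $u(y)$:
\[[n]\zero\to[u]{\sim}\bigwedge_{i=1,2}(\dia{s}\dia{b_i}\one\leftrightarrow\dia{t}\dia{b_i}\one).\]
\item[(T7)] If $y$ is initial, then $l(y)\subseteq u(y)$, and $h(s(e))=h(t(e))=y$ for all $e\in l(y)$:
\[[a](\dia{l}p\to\dia{u}p),\qquad[a]\bigl(p\to[l](\dia{s}\dia{h}p\wedge\dia{t}\dia{h}p)\bigr).\]
\end{description}
\end{definition}

The correspondences are checked by taking singleton valuations. By (T2), conditions (T4) and (T5) apply whenever $t(e)=s(e')$.

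A state is \emph{short} if some state without $n$-successors is reachable from it in zero or more $n$-steps. Otherwise it is \emph{long}. Every long state starts an infinite $n$-path. The two kinds of states give colourable graphs for different reasons. The next lemma uses the subset argument for line graphs from~\cite{HE}.

\begin{lemma}\label{lem:short}
If $y$ is a short initial state of a tower, then $l(y)$ has a finite colouring. In particular, $l(y)$ contains no loop.
\end{lemma}
\begin{proof}
Let $y=y_0,\dots,y_k$ be an $n$-path with $n(y_k)=\varnothing$. By (T6), $u(y_k)$ has a finite colouring. Given a finite colouring $c$ of $u(y_{i+1})$, put
\[c'(w)=\{c(e):e\in u(y_i),\ s(e)=w\}.\]
Suppose that $c'(s(e))=c'(t(e))$ for some $e\in u(y_i)$. Then $c(e)\in c'(t(e))$, so there is $e'$ with $s(e')=t(e)$ and $c(e')=c(e)$. By (T5), $u(y_{i+1})$ contains a join of $e$ and $e'$. Its ends have the same colour under $c$, a contradiction. Thus, $c'$ is a finite colouring of $u(y_i)$. After $k$ steps, we obtain a finite colouring of $u(y)$, and $l(y)\subseteq u(y)$ by (T7).\qed
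\end{proof}

\begin{lemma}\label{lem:long}
Let $Y$ be a set of long states of a tower. If $E=\bigcup_{y\in Y}l(y)$ contains no loop, then $E$ has a colouring with three colours.
\end{lemma}
\begin{proof}
Write $w\approx w'$ if $s^i(w)=s^i(w')$ for some $i\geq0$. This is an equivalence relation.

Let $e\in l(y)$ with $y\in Y$, and take an infinite $n$-path $y=y_0,y_1,\dots$ If $l(y_{i+1})$ contains a loop $f$, then by (T4), $l(y_i)$ contains a join of $f$ and $f$, which is again a loop. Hence, no $l(y_i)$ contains a loop. By (T3), $s^i(e)\in l(y_i)$. Therefore, for all $i$,
\[s^i(s(e))=s(s^i(e))\neq t(s^i(e))=s^i(t(e)).\]
That is, $s(e)\not\approx t(e)$.

Furthermore, $s(e)\approx s(e')$ implies $e\approx e'$, and this implies $t(e)\approx t(e')$ because $s$ and $t$ commute. Sending the class of $s(e)$ to the class of $t(e)$, for $e\in E$, thus defines a partial function on $\approx$-classes without fixed points. Every non-empty finite subgraph of the graph of this function has at most as many edges as vertices, and so has a vertex of degree at most $2$. By induction, every finite subgraph is $3$-colourable. By the de Bruijn--Erd\H{o}s theorem~\cite{dBE}, so is the whole graph. Give each state the colour of its class.\qed
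\end{proof}

For a root $x$, let $E_x=\bigcup_{y\in a(x)}l(y)$. A tower is \emph{critical} if it has exactly one root $x$, and $E_x$ has neither a loop nor a finite colouring. We obtain one from the shift graphs of Erd\H{o}s and Hajnal~\cite{EH}.

\begin{lemma}\label{lem:critical}
There is a critical tower $\mathfrak{G}$ in the signature $\sigma$ in which $n$ consists of disjoint paths $y^k_0,\dots,y^k_k$ ($k\geq1$) and the initial states are the $y^k_0$.
\end{lemma}
\begin{proof}
Let $S_j(N)$ be the set of strictly increasing $j$-tuples over $\{1,\dots,N\}$. Let $s$ delete the last entry of a tuple and $t$ the first, both fixing the empty tuple. These maps commute. For $j\geq2$, the graph $S_j(N)$ has no loops. Let $\chi_j(N)$ be the least number of colours in a colouring of it. We recall two facts.

First, $\chi_j(N)$ takes every positive integer value as $N$ varies. Indeed, it is $1$ for $N<j$, and it is unbounded by Ramsey's theorem. Also, $\chi_j(N+1)\leq\chi_j(N)+1$: the tuples containing $N+1$ can share one new colour, since $s(e)$ never contains $N+1$.

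Second, if $m\geq4$ and $\chi_j(N)\leq m+1$, then $\chi_{j+1}(N)\leq m$ (cf.~\cite{HE}). Since $\binom{m}{2}\geq m+1$, there is a colouring $c$ of $S_j(N)$ by two-element subsets of $\{1,\dots,m\}$. For $e\in S_j(N)$, choose $c'(e)\in c(s(e))\setminus c(t(e))$, and let $c'$ be $1$ elsewhere. If $f\in S_{j+1}(N)$, then the set $c(t(s(f)))=c(s(t(f)))$ contains $c'(t(f))$ but not $c'(s(f))$. So $c'$ is a colouring of $S_{j+1}(N)$.

For each $k\geq1$, choose $N_k$ with $\chi_{k+2}(N_k)=k$. Applying the second fact $k$ times gives $\chi_{2k+2}(N_k)\leq4$.

The states of $\mathfrak{G}$ are $x$, the states $y^k_i$ for $k\geq1$ and $0\leq i\leq k$, and, for each $k$, a separate copy of all increasing tuples over $\{1,\dots,N_k\}$. We put $a(x)=\{y^k_0:k\geq1\}$ and $n(y^k_i)=\{y^k_{i+1}\}$ for $i<k$. In the $k$th copy, we put
\[l(y^k_i)=S_{k+2-i}(N_k),\qquad u(y^k_i)=S_{k+2+i}(N_k).\]
On this copy, $s$ and $t$ act as above and $h$ has the constant value $y^k_0$. All three functions fix the remaining states, and $r$ is the converse of $s$. We choose $b_1$ and $b_2$ inside the identity relation so that $\beta$ is a colouring of each $u(y^k_k)=S_{2k+2}(N_k)$. No other pairs are related.

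To check (T4) and (T5), let $e$ be a tuple of length $j\geq2$ and let $s(e')=t(e)$. The last entry of $e'$ exceeds that of $e$. Appending it to $e$ gives an increasing $(j+1)$-tuple, which is a join of $e$ and $e'$. The other conditions are immediate. Finally, $E_x$ has no loop, and its subset $l(y^k_0)$ needs $k$ colours.\qed
\end{proof}

For a class $\mathbb{C}$ of towers, let $\mathbb{C}^\circ$ consist of those members of $\mathbb{C}$ in which $E_x$ contains a loop for every root $x$. This condition is expressed by one first-order sentence.

\begin{lemma}\label{lem:nonreflection}
Let $\mathbb{C}$ be an elementary and classically definable class of towers, and let $\mathfrak{F}\in\mathbb{C}$ be critical. Then $\mathfrak{F}\notin\mathbb{C}^\circ$ and $\ue\mathfrak{F}\in\mathbb{C}^\circ$. Hence, $\mathbb{C}^\circ$ is elementary but not classically definable.
\end{lemma}
\begin{proof}
By definition, $\mathfrak{F}\notin\mathbb{C}^\circ$. Let $x$ be its root, and take $\pi:\mathfrak{F}^*\to\ue\mathfrak{F}$ as in Lemma~\ref{lem:ue}. By that lemma, $\ue\mathfrak{F}\in\mathbb{C}$. Consider the following conditions on $e$:
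\[e\in E_x,\qquad s(e)\in X\leftrightarrow t(e)\in X\quad(X\subseteq W).\]
Any finitely many of them are satisfiable in $\mathfrak{F}$, for otherwise membership in the sets involved would be a finite colouring of $E_x$. By saturation, some $e$ satisfies them all in $\mathfrak{F}^*$. Then $\pi(s(e))=\pi(t(e))$, so $\pi(e)$ is a loop in $E_{\pi(x)}$. Every root of $\ue\mathfrak{F}$ is the image of a root of $\mathfrak{F}^*$, and $x$ is the only such root. Thus, $\ue\mathfrak{F}\in\mathbb{C}^\circ$. The last claim follows from Lemma~\ref{lem:ue}(1).\qed
\end{proof}

\section{Frame definability and the characterisation}\label{sec:definability}
Let $\Log$ be an abstract modal logic over $A$. We show that $\Log$ defines a class as in Lemma~\ref{lem:nonreflection} in each of two cases:
\begin{enumerate}
\item $A$ is infinite;
\item some formula of $\Log$ does not have finite depth.
\end{enumerate}
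In the first case, the truth values serve as colours.

\begin{proposition}\label{prop:infinite}
Let $A$ be infinite and let $\mathbb{C}$ be a class of towers. A member of $\mathbb{C}$ belongs to $\mathbb{C}^\circ$ iff it validates
\[\theta_\infty\;=\;\dia{a}\one\to\dia{a}\dia{l}(\dia{s}p\doteq\dia{t}p),\]
where $p$ is read as an $A$-valued variable.
\end{proposition}
\begin{proof}
The formula fails at $x$ iff $x$ is a root and $w\mapsto v(p,w)$ is a colouring of $E_x$. This is impossible if $E_x$ contains a loop.

Conversely, let $x$ be a root such that $E_x$ has no loop. For each $y\in a(x)$, Lemma~\ref{lem:short} or Lemma~\ref{lem:long} gives a finite colouring $c_y$ of $l(y)$. Since $A$ is infinite, we may take its colours from $A$. Put $v(p,w)=c_{h(w)}(w)$ if $h(w)\in a(x)$, and $v(p,w)=0$ otherwise. By (T7), this is a colouring of $E_x$.\qed
\end{proof}

In the second case, we may have too few colours for the graphs at short states. But these graphs have no loops in any tower, so it suffices to recognise that the states are short.

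\begin{definition}
A formula $\eta$ that takes only the values $0$ and $1$ is a \emph{detector} for a class $\mathbb{C}$ of towers if the following hold on every member of $\mathbb{C}$.
\begin{description}
\item[(D1)] Under every valuation, $\eta$ is false at all long initial states.
\item[(D2)] Under some valuation, $\eta$ is true at all short initial states.
\end{description}
\end{definition}

\begin{lemma}\label{lem:detector}
Let $\eta\in\Log[\tau,P]$ be a detector for $\mathbb{C}$, and let $p_1,p_2\notin P$ be distinct. A member of $\mathbb{C}$ belongs to $\mathbb{C}^\circ$ iff it validates
\[\theta_\eta\;=\;\dia{a}\one\to\dia{a}\Bigl({\sim}\eta\wedge\dia{l}\bigwedge_{i=1,2}(\dia{s}p_i\leftrightarrow\dia{t}p_i)\Bigr),\]
where $p_1$ and $p_2$ are read classically.
\end{lemma}
\begin{proof}
Let $x$ be a root. If $l(y)$ contains a loop for some $y\in a(x)$, then $y$ is long by Lemma~\ref{lem:short}. Under every valuation, $\eta$ is false at $y$ by (D1), and the loop witnesses the second conjunct. So $\theta_\eta$ is true at $x$.

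Now suppose that $E_x$ has no loop. Take a valuation as in (D2). By (L1), we can change $p_1$ and $p_2$ without affecting $\eta$. By Lemma~\ref{lem:long}, we can let them encode a colouring of the union of the graphs $l(y)$ for long $y\in a(x)$. The first conjunct is then false at all short $y\in a(x)$, and the second at all long ones. So $\theta_\eta$ is false at $x$.\qed
\end{proof}

We now turn an arbitrary formula without finite depth into a detector. As in~\cite{vB07}, we compare the formula with a relativisation of it. Here, the models that witness the lack of finite depth are written into the frame. First-order axioms cannot prevent a frame from containing further states, but relativisation lets us discard them.

\begin{proposition}\label{prop:depth}
If some $\phi\in\Log[\tau,P]$ does not have finite depth, then there is an elementary and classically definable class of towers that contains a critical tower and has a detector in $\Log$.
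\end{proposition}
\begin{proof}
For each $k\geq0$, choose a $\tau$-model $\mathfrak{M}_k$, a state $w_k$, and a set $X_k$ containing all states within $k$ steps of $w_k$, such that $\phi$ has different values at $w_k$ in $\mathfrak{M}_k$ and $\mathfrak{M}_k|X_k$. Let $\mathfrak{M}$ be the disjoint union of these models, and let $X=\bigcup_kX_k$. By (L1),
\begin{equation}\label{eq:differ}
\text{$\phi$ has different values at $w_k$ in $\mathfrak{M}$ and $\mathfrak{M}|X$, for every $k$.}
\end{equation}

\emph{The class.} We may take $\sigma$ disjoint from $\tau$. Add to $\sigma\cup\tau$ new symbols $z$ and $g$, and a new symbol $C_w$ for each state $w$ of $\mathfrak{M}$. Put $\gamma_w=\dia{C_w}\one$, and say that a state is \emph{named $w$} if it satisfies $\gamma_w$. Let $\mathbb{C}$ be the class of towers in this signature that validate the following classical formulas, for all $R\in\tau$, all $k\geq0$, and all states $w,w'$ of $\mathfrak{M}$.
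\begin{description}
\item[(N1)] ${\sim}(\gamma_w\wedge\gamma_{w'})$ if $w\neq w'$.
\item[(N2)] $\gamma_w\to\dia{R}\gamma_{w'}$ if $wRw'$ in $\mathfrak{M}$, and $\gamma_w\to{\sim}\dia{R}\gamma_{w'}$ otherwise.
\item[(N3)] $[a](\dia{n}^k[n]\zero\to\gamma_{w_k})$.
\item[(N4)] $[g]{\sim}\gamma_w$ if $w\notin X$.
\item[(N5)] $[a](p\to\dia{z}p)$,\quad $\dia{z}\dia{R}p\to[n]\dia{z}p$,\quad $(\dia{z}p\vee\dia{n}\dia{g}p)\to\dia{g}p$.
\end{description}
The formulas (N1)--(N4) have no variables, so they express first-order conditions. The formulas (N5) say that $y\in z(y)$ for initial $y$, that $z(y)\subseteq g(y)$ for all $y$, and that whenever $y'\in n(y)$, we have $g(y')\subseteq g(y)$ and $z(y')$ contains all $\tau$-successors of members of $z(y)$. Thus, $\mathbb{C}$ is elementary.

\emph{A critical member.} Take the disjoint union of the domains of $\mathfrak{M}$ and of the tower $\mathfrak{G}$ from Lemma~\ref{lem:critical}, and identify $w_k$ with $y^k_0$ for each $k\geq1$. Keep the relations of both structures. Extend $s$, $t$, $h$, and $r$ by the identity on the new states, and put $C_w=\{(w,w)\}$. Let $z(y^k_i)$ consist of the states reachable from $w_k$ in exactly $i$ $\tau$-steps, and let $g(y^k_i)=X_k$. No other pairs are related by $z$ or $g$. The result is still a critical tower, and (N1)--(N4) hold by construction. So does (N5): we have $z(y^k_i)\subseteq X_k$ because $i\leq k$.

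\emph{The detector.} Take distinct variables $q,q'\notin P$, and put
\[\eta\;=\;q\wedge q'\wedge[g](q\leftrightarrow q')\wedge{\sim}(\phi^q\doteq\phi^{q'}),\]
where the first three conjuncts are read classically. For a model $\mathfrak{N}$ on a member of $\mathbb{C}$, let $Q$ and $Q'$ be the sets on which $q$ and $q'$ have value $1$.

To prove (D1), let $y$ be long and initial, and let $Z$ be the set of states reachable from $y$ in zero or more $\tau$-steps. Take an infinite $n$-path $y=y_0,y_1,\dots$ By (N5), a state reachable in $i$ steps belongs to $z(y_i)\subseteq g(y_i)\subseteq g(y)$. Hence, $Z\subseteq g(y)$. If the first three conjuncts of $\eta$ hold at $y$, then $y\in Z\cap Q=Z\cap Q'$. The identity on this set is a $(\tau,P)$-bisimulation between $\mathfrak{N}|Q$ and $\mathfrak{N}|Q'$. By (L1) and (L3), $\phi^q$ and $\phi^{q'}$ have the same value at $y$, so $\eta$ is false there.

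To prove (D2), note that each state has at most one name by (N1). Let $Q$ be the set of named states, and $Q'$ the set of states whose name is in $X$. At a state named $w$, give the variables in $P$ their values at $w$ in $\mathfrak{M}$. By (N2), relating each named state to its name is a $(\tau,P)$-bisimulation between $\mathfrak{N}|Q$ and $\mathfrak{M}$. It restricts to one between $\mathfrak{N}|Q'$ and $\mathfrak{M}|X$.

Now let $y$ be short and initial. By (N3), $y$ is named $w_k$ for some $k$. Since $w_k\in X$, both $q$ and $q'$ hold at $y$. By (N4), they agree on $g(y)$. By (L1), (L3), and~\eqref{eq:differ}, $\phi^q$ and $\phi^{q'}$ have different values at $y$. Thus, $\eta$ is true at $y$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every abstract modal logic $\Log$ over $A$ in the sense of Definition~\ref{def:logic}, the following are equivalent.
\begin{enumerate}
\item $\Log$ has the Goldblatt--Thomason property in every signature.
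\item Every formula of $\Log$ is valid on the same frames as some classical formula.
\item $A$ is finite and every formula of $\Log$ has finite depth.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:easy} shows that (3) implies (2), and (2) clearly implies (1).

Suppose that (3) fails. If $A$ is infinite, let $\mathbb{C}$ be the class of all towers in the signature $\sigma$, and let $\theta=\theta_\infty$. Otherwise, take $\mathbb{C}$ and $\eta$ from Proposition~\ref{prop:depth}, and let $\theta=\theta_\eta$. By Proposition~\ref{prop:infinite} or Lemma~\ref{lem:detector}, the classical axioms of $\mathbb{C}$ together with $\theta$ define $\mathbb{C}^\circ$ in $\Log$. In both cases, $\mathbb{C}$ contains a critical tower. By Lemma~\ref{lem:nonreflection}, $\mathbb{C}^\circ$ is elementary and not classically definable. So (1) fails.\qed
\end{proof}

Together with Lemma~\ref{lem:easy}, this gives the Lindstr\"om theorem in its two-valued form.

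\begin{corollary}\label{cor:lindstrom}
A two-valued abstract modal logic has the Goldblatt--Thomason property in every signature iff each of its formulas is equivalent, at all states of all models, to a formula of basic modal logic.
\end{corollary}

\begin{remark}\label{rem:three}
Deleting the reflection condition does not repair the Goldblatt--Thomason theorem for any $\Log$. The class of frames in which every state has a reflexive successor is elementary and satisfies the other three conditions. Let $W$ be infinite with $|W|>|A|$. For every valuation on $\langle W,\neq\rangle$ and every finite $P$, two distinct states $w,w'$ agree on $P$. Making both reflexive gives a frame in the class. The identity together with $(w,w')$ and $(w',w)$ is a bisimulation for $P$ between the two models. So $\langle W,\neq\rangle$ validates every formula valid on the class, and the class is not $\Log$-definable.
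\end{remark}

\section{Finite signatures}\label{sec:finite}
The proof of Theorem~\ref{thm:main} adds relation symbols, possibly uncountably many. We now show that none need be added if $\Log$ has the \emph{countable model property}, i.e., if every formula that has value $1$ somewhere has value $1$ somewhere in a countable model. We use a simulation in the style of Thomason~\cite{Thomason74}.

Fix a finite signature $\tau$ and a symbol $R\in\tau$. Let $\rho=\{R_1,R_2,\dots\}$ be a finite or countable signature that includes $\sigma$ and is disjoint from $\tau$. Put
\[\main=\dia{R}[R]\zero\wedge\dia{R}\dia{R}\one,\qquad
\lambda_j=\dia{R}(\dia{R}^j\one\wedge[R]^{j+1}\zero)\quad(j\geq1).\]

\begin{definition}
Let $\mathfrak{H}$ be a $\tau$-frame. Its \emph{main} states are those that satisfy $\main$. If there are any, $\mathfrak{H}^\flat$ is the following $(\tau\cup\rho)$-frame on them. The relations in $\tau$ are restricted from $\mathfrak{H}$, and $wR_jw'$ holds iff $wRw''Rw'$ for some state $w''$ of $\mathfrak{H}$ that satisfies $\lambda_j$.

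For a class $\mathbb{K}$ of $(\tau\cup\rho)$-frames, $\mathbb{K}^\sharp$ is the class of $\tau$-frames $\mathfrak{H}$ that have no main states or satisfy $\mathfrak{H}^\flat\in\mathbb{K}$.
\end{definition}

Since $\mathfrak{H}^\flat$ is first-order definable in $\mathfrak{H}$, the class $\mathbb{K}^\sharp$ is elementary if $\mathbb{K}$ is. It is defined by one sentence if $\mathbb{K}$ is.

For a formula $\psi$ built from variables and $\zero$ by the operations in (L2), define the $\tau$-formula $\psi^\sharp$ by leaving variables and connectives unchanged and putting
\begin{align*}
(\dia{S}\psi)^\sharp&=\dia{S}(\main\wedge\psi^\sharp)\qquad(S\in\tau),\\
(\dia{R_j}\psi)^\sharp&=\dia{R}(\lambda_j\wedge\dia{R}(\main\wedge\psi^\sharp)).
\end{align*}
By induction, the value of $\psi^\sharp$ at a main state of $\mathfrak{H}$ is the value of $\psi$ at that state in $\mathfrak{H}^\flat$, under the restricted valuation.

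\begin{lemma}\label{lem:coding}
Every tower in the signature $\tau\cup\rho$ equals $\mathfrak{H}^\flat$ for some $\tau$-frame $\mathfrak{H}$. Moreover, $(\ue\mathfrak{H})^\flat\cong\ue(\mathfrak{H}^\flat)$.
\end{lemma}
\begin{proof}
Keep the states of the tower and its $\tau$-relations. Add states $d_0,d_1,\dots$ with $d_{j+1}Rd_j$, and put $wRd_0$ for every old state $w$. For each $j$ and each pair with $wR_jw'$, add a \emph{link} $w''$ of type $j$ with $wRw''$, $w''Rw'$, and $w''Rd_j$.

Since $s$ is total, all old states and all links start infinite $R$-paths. So $d_j$ is the only state that satisfies $\dia{R}^j\one\wedge[R]^{j+1}\zero$. It follows that the main states are exactly the old ones. Among their $R$-successors, $\lambda_j$ holds exactly at the links of type $j$. This proves the first claim.

For the second, take $\pi:\mathfrak{H}^*\to\ue\mathfrak{H}$ as in Lemma~\ref{lem:ue}. It preserves and reflects $\main$ and each $\lambda_j$. Hence, it restricts to a bounded morphism from $(\mathfrak{H}^*)^\flat$ onto $(\ue\mathfrak{H})^\flat$. On the other hand, $(\mathfrak{H}^*)^\flat$, with the predicates for sets of main states, is an $\omega$-saturated elementary extension of the corresponding expansion of $\mathfrak{H}^\flat$. Lemma~\ref{lem:ue} thus also gives a bounded morphism from it onto $\ue(\mathfrak{H}^\flat)$. Both maps identify two states iff these agree on the predicates for all sets of main states. Therefore, their images are isomorphic.\qed
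\end{proof}

\begin{theorem}\label{thm:finite}
Let $\Log$ be an abstract modal logic over $A$ with the countable model property, and let $\tau$ be a non-empty finite signature. Then $\Log$ has the Goldblatt--Thomason property in $\tau$ iff $A$ is finite and every $\tau$-formula has finite depth. If $A$ is infinite, the Goldblatt--Thomason property fails in $\tau$ even without the countable model property.
\end{theorem}
\begin{proof}
The `if' direction is Lemma~\ref{lem:easy}. For the converse, we choose $\rho$ and a class $\mathbb{C}$ of $(\tau\cup\rho)$-towers as follows. If $A$ is infinite, let $\rho=\sigma$ and let $\mathbb{C}$ contain all towers. It contains the critical tower $\mathfrak{G}$ with empty $\tau$-relations.

Otherwise, let $\phi\in\Log[\tau,P]$ fail to have finite depth. Let $\delta_k$ be the classical formula saying that a new variable $q$ holds at all states within $k$ steps. Then $\delta_k\wedge{\sim}(\phi\doteq\phi^q)$ has value $1$ somewhere, and hence somewhere in a countable model. So the models $\mathfrak{M}_k$ in Proposition~\ref{prop:depth} can be taken countable. The class $\mathbb{C}$ constructed there then has signature $\tau\cup\rho$ with $\rho$ countable.

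In both cases, $(\mathbb{C}^\circ)^\sharp$ is elementary. By Lemma~\ref{lem:coding}, there is $\mathfrak{H}$ such that $\mathfrak{H}^\flat$ is a critical member of $\mathbb{C}$. By Lemmas~\ref{lem:nonreflection} and~\ref{lem:coding}, $(\mathbb{C}^\circ)^\sharp$ contains $\ue\mathfrak{H}$ but not $\mathfrak{H}$. So it is not classically definable.

It remains to define it in $\Log$. The formulas $\main\to\psi^\sharp$, for the classical axioms $\psi$ of $\mathbb{C}$, define $\mathbb{C}^\sharp$. If $A$ is infinite, we add $\main\to\theta_\infty^\sharp$ and apply Proposition~\ref{prop:infinite}.

In the other case, we must prevent the relativisations from using states that are not main. Let $\xi=\bigwedge_{S\in\tau}[S]((q\vee q')\to\main)$, let $g$ be the symbol $R_j$, and put
\[\eta'=q\wedge q'\wedge[R]\bigl(\lambda_j\to[R](\main\to((q\leftrightarrow q')\wedge\xi))\bigr)\wedge{\sim}(\phi^q\doteq\phi^{q'}).\]
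At a main state $y$, the third conjunct says that $q\leftrightarrow q'$ and $\xi$ hold throughout $g(y)$. We check (D1) and (D2) for $\eta'$ on any $\mathfrak{H}$ with $\mathfrak{H}^\flat\in\mathbb{C}$, where `initial', `long', and `short' refer to $\mathfrak{H}^\flat$.

For (D1), let $y$ be long and initial, and let $Z$ be the set of states $\tau$-reachable from $y$ in $\mathfrak{H}^\flat$. As before, $Z\subseteq g(y)$. Suppose that the first three conjuncts hold at $y$. Then $y\in Z\cap Q=Z\cap Q'$. By $\xi$, every $\tau$-successor in $Q\cup Q'$ of a member of $Z$ is main, and so belongs to $Z$. Thus, the identity on $Z\cap Q$ is again a $(\tau,P)$-bisimulation between the submodels on $Q$ and $Q'$, and $\eta'$ is false at $y$.

For (D2), extend the valuation from Proposition~\ref{prop:depth} by the value $0$ at all states that are not main. Then $\xi$ holds everywhere, and the submodels on $Q$ and $Q'$ are the $\tau$-reducts of those used before.

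Let $\theta'$ be obtained from $\theta_\eta$ by applying $\sharp$ outside $\eta$ and replacing $\eta$ with $\eta'$. The proof of Lemma~\ref{lem:detector} uses only (D1), (D2), and the independence of the detector from $p_1$ and $p_2$. It therefore shows that a member of $\mathbb{C}^\sharp$ validates $\main\to\theta'$ iff it belongs to $(\mathbb{C}^\circ)^\sharp$.\qed
\end{proof}

The classes obtained from Proposition~\ref{prop:depth} have infinitely many axioms. For the logics that motivated the question, one axiom is enough, and the same class serves for all of them.

\begin{theorem}\label{thm:explicit}
There is a class $\mathbb{K}$ of crisp frames with one relation that is not definable by any set of classical formulas, but is defined by each of the following:
\begin{enumerate}
\item one first-order sentence;
\item one formula of $\PDL$ with tests that contains a single star;
\item one formula of the $\mu$-calculus that contains a single fixed-point operator;
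\item one formula of $\KbiG$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau=\{R\}$ and $\rho=\sigma$, let $\mathbb{C}$ be the class of all towers in the signature $\tau\cup\rho$, and put $\mathbb{K}=(\mathbb{C}^\circ)^\sharp$. Towers have finitely many axioms, which gives (1). The case of infinite $A$ in the proof of Theorem~\ref{thm:finite}, applied to $\KbiG$, gives (4) and shows that $\mathbb{K}$ does not reflect ultrafilter extensions.

The formula $\eta=\dia{n^*}[n]\zero$ is true exactly at the short states, so it is a detector for $\mathbb{C}$. By Lemma~\ref{lem:detector}, the conjunction $\psi$ of $\theta_\eta$ and the tower axioms defines $\mathbb{C}^\circ$. If $n$ is the symbol $R_j$, we extend $\sharp$ by translating $n^*$ as $(R;\lambda_j?;R;\main?)^*$. Then $\main\to\psi^\sharp$ defines $\mathbb{K}$, which gives (2). For (3), use $\eta=\mu Z.([n]\zero\vee\dia{n}Z)$ and let $\sharp$ commute with $\mu Z$.\qed
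\end{proof}

\begin{corollary}\label{cor:birelational}
$\KGpm$ defines, among crisp bi-relational frames, an elementary class that is not definable in classical bimodal logic.
\end{corollary}
\begin{proof}
By~\cite[Corollary~1]{BFK}, a formula that defines a class $\mathbb{K}$ of crisp frames in $\KbiG$ defines in $\KGpm$ the class of crisp frames $\langle W,R^+,R^-\rangle$ with $\langle W,R^+\rangle,\langle W,R^-\rangle\in\mathbb{K}$. Take $\mathbb{K}$ from Theorem~\ref{thm:explicit}, and a frame $\langle W,R\rangle\notin\mathbb{K}$ whose ultrafilter extension is in $\mathbb{K}$. Then $\langle W,R,R\rangle$ shows that this elementary class does not reflect ultrafilter extensions.\qed
\end{proof}

\begin{remark}
The countable model property cannot be dropped from the equivalence in Theorem~\ref{thm:finite}. Let $\tau=\{R\}$. The first-order theories in $\tau$ form a set. So there is an infinite cardinal $\kappa$ such that every elementary class that fails to reflect ultrafilter extensions does so at a frame $\mathfrak{F}$ with $|\ue\mathfrak{F}|<\kappa$.

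Let $\Log$ be the two-valued logic generated under (L2) and (L3) by the property `there are at least $\kappa$ pairwise non-$(\tau,\varnothing)$-bisimilar successors'. This property holds at the top of $\langle\kappa+1,>\rangle$ and in no finite model, so by Lemma~\ref{lem:easy} it does not have finite depth. By induction, every formula of $\Log$ agrees with a classical formula on all models with fewer than $\kappa$ states. By Lemma~\ref{lem:ue}(1) and the choice of $\kappa$, every elementary $\Log$-definable class of $\tau$-frames reflects ultrafilter extensions. Thus, $\Log$ has the Goldblatt--Thomason property in $\tau$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that, among the logics of Definition~\ref{def:logic}, the Goldblatt--Thomason theorem holds in all signatures exactly for the finitely valued logics whose formulas have finite depth (Theorem~\ref{thm:main}). In the two-valued case, it characterises basic modal logic (Corollary~\ref{cor:lindstrom}). With the countable model property, the characterisation holds in each non-empty finite signature (Theorem~\ref{thm:finite}). For $\PDL$, the $\mu$-calculus, and $\KbiG$, a single first-order sentence in one relation witnesses the failure (Theorem~\ref{thm:explicit}).

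We leave three questions. First, our proof uses the equality test and relativisation. It does not classify logics without them, such as expansions of infinitely valued \L{}ukasiewicz modal logic by continuous operators, and we do not know the right statement for arbitrary logics of this kind. Second, the elementary classes defined by $\PDL$, the $\mu$-calculus, and $\KbiG$ need not reflect ultrafilter extensions, yet by Remark~\ref{rem:three} the other three conditions do not suffice to describe them. What should replace reflection for each of these logics? Third, elementary classes separate each of these logics from basic modal logic. It would be good to know whether they also separate the levels of the alternation hierarchy of the $\mu$-calculus.

\end{document}
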